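\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[The critical bandwidth for the estimation of a shift]
{Random coverings and the critical bandwidth for the recursive estimation of a shift parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

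\begin{abstract}
We study the stochastic algorithm of Fraysse \cite{F13} for the shift parameter of a periodic regression model. Each of its steps is divided by a recursive kernel estimator of the unknown density $g$ of the observation times. We ask how small the bandwidth $h_n$ may be, and we show that the answer is governed by Dvoretzky's random covering of the circle. Let $\lambda=\lim nh_n\min g$, for a kernel whose support has length one. The algorithm is strongly consistent if $\lambda=\infty$ and it breaks down if $\lambda<1$. In between, it converges to a limit which is in general not the shift, and we find this limit and the exact exponent of the rate. At the critical bandwidth $h_n=1/n$, with uniform observation times, it is strongly consistent if and only if the noise satisfies $\int_0^\infty\sqrt{\dP(|\veps|>y)}\,dy<\infty$. With a non-uniform $g$, the critical algorithm can converge to the minimizer of $g$.
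\end{abstract}

\maketitle

\section{INTRODUCTION}

\noindent Consider the regression model
\begin{equation}\label{model}
Y_n=f(X_n-\theta)+\veps_n,\qquad n\geq1,
\end{equation}
in which the shape function $f$ is even and periodic, the observation times $X_n$ are drawn independently from a density $g$, and the parameter of interest is the shift $\theta$. For known $g$, Bercu and Fraysse \cite{BF12} estimate $\theta$ by a Robbins-Monro algorithm whose steps are weighted by $1/g(X_{n+1})$. For unknown $g$, Fraysse \cite{F13} uses the weight $1/\wh g_n(X_{n+1})$, where $\wh g_n$ is the recursive kernel estimator of Wolverton and Wagner \cite{WW69}. His convergence theorem covers the bandwidths $h_n=n^{-\alpha}$ with $0<\alpha<1$, and it rests on the uniform convergence of $\wh g_n$.

It is natural to ask what happens at the end of this range. How small can the bandwidth be before the algorithm stops converging, and what does it converge to when $\wh g_n$ is no longer consistent? To our knowledge, these questions have not been considered. The closest statistical results concern estimators which are not recursive. Delyon and Portier \cite{DP16} divide by a kernel estimator, in a regime where it is uniformly consistent. Cattaneo, Crump and Jansson \cite{CCJ14} allow an inconsistent kernel estimator, but it appears in a numerator.

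Our starting point is that $\wh g_n$ vanishes exactly on the set left uncovered by $n$ random arcs of lengths $h_1,\ldots,h_n$. This is the setting of the problem of Dvoretzky \cite{Dv56}. For uniform centres and decreasing lengths, Shepp \cite{Sh72} proved that the circle is almost surely covered if and only if
\begin{equation}\label{shepp}
\sum_{n\geq1}n^{-2}\exp(h_1+\cdots+h_n)=\infty.
\end{equation}
Non-uniform centres are treated by Fan and Karagulyan \cite{FK21}. Covering does not settle our question, however. The algorithm makes a large step each time an observation falls in a region which has long been uncovered, so one has to count these visits and to locate them.

We show that the condition $nh_n\to\infty$, with no logarithmic factor, is enough for strong consistency. When $nh_n\min g$ has a finite limit $\lambda$, there is a transition for convergence at $\lambda=1$ and a transition for the rate at $\lambda=2$. Our main result describes the critical window $nh_n=1+\kappa/\log n$ for uniform observation times. There \eqref{shepp} holds if and only if $\kappa\geq-1$. For $\kappa>-1$, we prove that the algorithm is strongly consistent if and only if
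\begin{equation}\label{test}
\int_2^\infty(\log y)^{\kappa}\,\dP(|\veps_1|>y)^{(1+\kappa)/2}\,dy<\infty.
\end{equation}

We borrow three ideas from the theory of coverings: Billard's second moment method (see \cite{Ka85}), Shepp's conditioning on the first uncovered point \cite{Sh72}, and Kahane's multiplicative martingales, which Barral and Fan \cite{BaF05} applied to covering numbers. Section 2 presents the algorithm and the results, and Section 3 contains the proofs.

\section{ESTIMATION PROCEDURE AND MAIN RESULTS}

\noindent We identify the endpoints of $[-1/2,1/2]$ and work on the circle $\dT=\mathbb{R}/\mathbb{Z}$. Differences of points are represented in $[-1/2,1/2)$. Such an identification is already needed in Lemma 2.1 of \cite{F13}, since on the interval the kernel estimator tends to $g/2$ at the endpoints. The following hypotheses are in force throughout.

\begin{itemize}
\item[$(\cH_1)$] The $X_n$ are independent with a common density $g$, which is positive and twice differentiable with bounded derivatives on $\dT$. We write $g_*=\min g$. The $\veps_n$ are independent and identically distributed, independent of $(X_n)$, centred, with variance $0<\sigma^2<\infty$.
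\item[$(\cH_2)$] The function $f$ is measurable, bounded, even and $1$-periodic. Moreover, $|\theta|<1/4$ and $f_1=\int_\dT\cos(2\pi x)f(x)\,dx>0$.
\item[$(\cH_3)$] The kernel $K$ is a bounded even probability density, non-increasing on $[0,\infty)$, positive exactly on $(-1/2,1/2)$, with $\int_{-1/2}^{1/2}|\log K|<\infty$. The bandwidths satisfy $0<h_n\leq1/4$, $h_n\to0$ and $nh_n\to c\in[0,\infty]$.
\end{itemize}

\noindent The case $f_1<0$ reduces to this one by changing the sign of the data. After rescaling, the uniform, triangular, Epanechnikov and biweight kernels satisfy $(\cH_3)$. Let $\pi_\Theta$ be the projection on $\Theta=[-1/4,1/4]$. The algorithm of \cite{F13} is
\begin{equation}\label{algo}
\wh\theta_{n+1}=\pi_\Theta\Bigl(\wh\theta_n+\frac{\sin(2\pi(X_{n+1}-\wh\theta_n))\,Y_{n+1}}{(n+1)\,\wh g_n(X_{n+1})}\Bigr),
\qquad
\wh g_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i}K\Bigl(\frac{X_i-x}{h_i}\Bigr),
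\end{equation}
started from a fixed $\wh\theta_1\in\Theta$. When $\wh g_n(X_{n+1})=0$, we set $\wh\theta_{n+1}=\wh\theta_n$. Any other non-anticipating convention gives the same results. We say that the algorithm \emph{breaks down} if, almost surely, $(\wh\theta_n)$ does not converge to any point of $(-1/4,1/4)$.

Put $\lambda=cg_*$ and $\ee(x)=\exp(2\mathrm{i}\pi x)$. For $v\geq0$ and $a>1$, define
$$
\psi(v)=\int_{-1/2}^{1/2}\bigl(1-e^{-vK(u)}\bigr)du,\qquad
\Psi(v)=\int_0^v\frac{\psi(w)}{w}\,dw,\qquad
\omega(a)=a\int_0^\infty e^{-a\Psi(v)}dv,
$$
and let $\omega(\infty)=1$. Since $\wh g_n$ may vanish, we approximate $1/(n\wh g_n)$ by
$$
r_n(x)=\int_0^1\exp\bigl(-sn\wh g_n(x)\bigr)\,ds.
$$
The following lemma takes the place of the uniform convergence of $\wh g_n$.

\begin{lem}\label{lemlaw}
The function $\omega$ decreases strictly from $+\infty$ to $1$ on $(1,\infty)$. If $c>0$, then for all $x\in\dT$ and $v\geq0$,
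\begin{equation}\label{laplace}
\dE\bigl[e^{-v\wh g_n(x)}\bigr]\longrightarrow\exp\bigl(-cg(x)\Psi(v/c)\bigr),
\end{equation}
where the limit means $e^{-vg(x)}$ if $c=\infty$. If $\lambda>1$, then for $1\leq p<\lambda$,
\begin{equation}\label{moments}
\sup_{x\in\dT}\dE[r_n(x)^p]=O(n^{-p})
\qquad\text{and}\qquad
ng(x)\,\dE[r_n(x)]\longrightarrow\omega(cg(x)).
\end{equation}
\end{lem}
\begin{proof}See Section 3.1.\end{proof}

\noindent Thus $\wh g_n(x)$ has a non-degenerate limit law when $0<c<\infty$. For the uniform kernel, the limit of $c\,\wh g_n(x)$ is the generalized Dickman law with parameter $cg(x)$, see \cite{PW04}. For $\lambda>1$, let
$$
z_c=\int_\dT\ee(x)f(x-\theta)\,\omega(cg(x))\,dx,
$$
and, if $\re z_c>0$, let $\theta_c=\arg(z_c)/(2\pi)\in(-1/4,1/4)$. Note that $z_\infty=f_1\ee(\theta)$ and $\theta_\infty=\theta$.

\begin{thm}\label{thmas}
{\rm(a)} Let $1<\lambda\leq\infty$. Almost surely, $\wh g_n(X_{n+1})>0$ for all large $n$. If $z_c\neq0$, then $(\wh\theta_n)$ converges almost surely, and if $\re z_c>0$ its limit is $\theta_c$. In particular, $\wh\theta_n\to\theta$ almost surely as soon as $nh_n\to\infty$.

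{\rm(b)} Let $\lambda<1$. Then the algorithm breaks down. Moreover, with positive probability, $\wh g_n(X_{n+1})=0$ infinitely often.
\end{thm}
\begin{proof}See Section 3.2.\end{proof}

\begin{rem}
For $1<\lambda<\infty$, the proof shows that convergence to $\theta$ requires
$$
\im\bigl(z_c\,\ee(-\theta)\bigr)=\int_0^{1/2}\sin(2\pi u)f(u)\bigl[\omega(cg(\theta+u))-\omega(cg(\theta-u))\bigr]du=0.
$$
As $\omega$ is strictly monotone, this holds for every $f$ if and only if $g$ is symmetric about $\theta$. Hence the condition $nh_n\to\infty$ cannot be replaced by $nh_n\to c$, however large $c$ is.
\end{rem}

\noindent We next give the rate of convergence, which has a transition at $\lambda=2$.

\begin{thm}\label{thmrate}
Assume that $h_n=c/n$ for large $n$, with $\lambda>1$, $\re z_c>0$ and $4\pi|z_c|>1$. Then
$$
\limsup_{n\to\infty}\frac{\log|\wh\theta_n-\theta_c|}{\log n}=-\min\Bigl(\frac12,\,1-\frac1\lambda\Bigr)\qquad\text{a.s.}
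$$
\end{thm}
\begin{proof}See Section 3.3.\end{proof}

\noindent It remains to study the critical case $\lambda=1$. We assume that, for some real $\kappa$ and all large $n$,
\begin{equation}\label{window}
g_*h_n=\frac1n\Bigl(1+\frac{\kappa}{\log n}\Bigr).
\end{equation}
We first need a lower bound on the minimum of the density estimator.

\begin{lem}\label{lemcover}
Assume \eqref{window} with $\kappa>-1$. There is a constant $C$ such that, for $n\geq2$ and $y\geq4$,
\begin{equation}\label{cover}
\dP\Bigl(\inf_{x\in\dT}n\wh g_n(x)<y\Bigr)\leq C\,\frac{y(\log y)^\kappa}{(\log n)^{1+\kappa}}.
\end{equation}
Almost surely, $\inf_x n\wh g_n(x)\geq(\log n)^{(1+\kappa)/2}$ for all large $n$.
\end{lem}
\begin{proof}See Section 3.4.\end{proof}

\begin{thm}\label{thmcrit}
Assume that $g\equiv1$ and that \eqref{window} holds. If $\kappa>-1$ and \eqref{test} holds, then $\wh\theta_n\to\theta$ almost surely. If $\kappa>-1$ and \eqref{test} fails, or if $\kappa<-1$, the algorithm breaks down. In particular, for $h_n=1/n$, the algorithm is strongly consistent if and only if
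\begin{equation}\label{L21}
\int_0^\infty\sqrt{\dP(|\veps_1|>y)}\,dy<\infty.
\end{equation}
\end{thm}
\begin{proof}See Section 3.5.\end{proof}

\begin{rem}
Condition \eqref{L21} defines the Lorentz space $L^{2,1}$, familiar from the multiplier central limit theorem \cite{LT86}. It follows from a moment of order $>2$ but not from a finite variance, as the tail $(y\log y)^{-2}$ shows. For $\kappa>0$, a finite variance implies \eqref{test}. If $\dP(|\veps_1|>y)$ is of order $y^{-p}$ with $p>2$, then for $\kappa>-1$ condition \eqref{test} means $\kappa>2/p-1$. Shepp's threshold is thus recovered as $p\to\infty$, while for finite $p$ there are bandwidths for which the circle is covered and the algorithm still breaks down. We do not treat the single value $\kappa=-1$.
\end{rem}

\noindent Finally, when $g$ has a unique minimizer, the limit of the critical algorithm can be that point instead of the shift.

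\begin{thm}\label{thmanti}
Assume \eqref{window} with $\kappa=0$, and \eqref{L21}. Suppose that $g$ attains its minimum at a single point $x_0$, that $|x_0|<1/4$, and that $f$ is continuous and positive at $x_0-\theta$. Then $\wh\theta_n\to x_0$ almost surely.
\end{thm}
\begin{proof}See Section 3.6.\end{proof}

\section{PROOFS}

\noindent The letter $C$ denotes constants which may change from line to line. They never depend on time indices, on points of $\dT$, or on the variable $s\in(0,1]$. We write $u\asymp v$ when $u/C\leq v\leq Cu$. Let $\cF_n=\sigma(X_i,\veps_i:i\leq n)$ and
$$
k_i(x)=\frac1{h_i}K\Bigl(\frac{X_i-x}{h_i}\Bigr),\qquad G_n=k_1+\cdots+k_n=n\wh g_n,\qquad A_i=\{k_i>0\}.
$$
The set $A_i$ is the open arc of length $h_i$ centred at $X_i$, and $r_n=(1-e^{-G_n})/G_n$.

\subsection{Proof of Lemma \ref{lemlaw}}
The function $\psi$ is increasing and strictly concave, with $\psi(v)\leq\min(1,v)$. Hence $\Psi'(v)=\psi(v)/v$ decreases strictly from $1$ to $0$. Moreover,
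\begin{equation}\label{logint}
\int_1^\infty\bigl(1-\psi(v)\bigr)\frac{dv}v\leq\int_{-1/2}^{1/2}\bigl(1+|\log K(u)|\bigr)du<\infty,
\end{equation}
so that $\Psi(v)=\log(1+v)+O(1)$. Therefore $\omega$ is finite on $(1,\infty)$ and tends to infinity at $1$. Its other properties follow from $\omega(a)=\int_0^\infty e^{-t}(\Psi^{-1})'(t/a)\,dt$.

We have $\dE[e^{-sG_n(x)}]=\prod_{i\leq n}(1-p_i(s,x))$, where
$$
p_i(s,x)=h_i\int\bigl(1-e^{-sK(u)/h_i}\bigr)g(x+h_iu)\,du.
$$
These numbers satisfy
\begin{equation}\label{pi}
p_i(s,x)=h_i\psi(s/h_i)\bigl(g(x)+O(h_i)\bigr),\qquad
g_*h_i\psi(s/h_i)\leq p_i(s,x)\leq1-\tfrac34g_*.
\end{equation}
For fixed $a>0$, a comparison with an integral gives
\begin{equation}\label{sumint}
\sum_{i\leq n}\frac ai\,\psi\Bigl(\frac{si}a\Bigr)=a\Psi\Bigl(\frac{sn}a\Bigr)+O(s)=a\log(1+sn)+O(1).
\end{equation}
The quantity $h\psi(s/h)=s\Psi'(s/h)$ increases with $h$. Taking $a=\mu/g_*$, we obtain, for any fixed $0<\mu<\lambda$ and all $0\leq m\leq n$,
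\begin{equation}\label{prod}
\exp\Bigl(-\sum_{m<i\leq n}p_i(s,x)\Bigr)\leq C\Bigl(\frac{1+sm}{1+sn}\Bigr)^{\mu}.
\end{equation}

Now fix $v$. Then $p_i(v/n,x)\leq Cv/n$, and $nh_{\lceil tn\rceil}\to c/t$ for $0<t\leq1$. By dominated convergence,
$$
\sum_{i\leq n}p_i(v/n,x)=\frac vn\sum_{i\leq n}\Psi'\Bigl(\frac v{nh_i}\Bigr)\bigl(g(x)+O(h_i)\bigr)\longrightarrow vg(x)\int_0^1\Psi'\Bigl(\frac{vt}c\Bigr)dt,
$$
which proves \eqref{laplace}. Next, $r_n^p\leq C(1+G_n)^{-p}\leq C\int_0^1s^{p-1}e^{-sG_n}ds$. The first part of \eqref{moments} follows from \eqref{prod} with $m=0$ and $p<\mu<\lambda$. Finally,
\begin{equation}\label{meanr}
n\,\dE[r_n(x)]=\int_0^n\dE\bigl[e^{-v\wh g_n(x)}\bigr]dv,
\end{equation}
and the integrand is at most $C(1+v)^{-\mu}$. The second part follows from \eqref{laplace}. \qed

\subsection{Proof of Theorem \ref{thmas}}
The algorithm can be written as
\begin{equation}\label{algoz}
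\wh\theta_{n+1}=\pi_\Theta\Bigl(\wh\theta_n+\im\bigl(\zeta_n\,\ee(-\wh\theta_n)\bigr)\Bigr),\qquad
\zeta_n=\frac n{n+1}\,\frac{Y_{n+1}\ee(X_{n+1})}{G_n(X_{n+1})},
\end{equation}
with $\zeta_n=0$ if $G_n(X_{n+1})=0$. We use three lemmas. The first is a deterministic statement in the spirit of Kushner and Clark \cite{KC78}. Let $(a_n)$ be positive with $a_n\to0$ and $\sum a_n=\infty$. We say that a sequence $(u_n)$ has \emph{local mean} $u$ for $(a_n)$ if
$$
\lim_{n\to\infty}\ \sup\Bigl\{\Bigl|\sum_{n\leq i<m}(u_i-ua_i)\Bigr|\ :\ m>n,\ \sum_{n\leq i<m}a_i\leq1\Bigr\}=0.
$$

\begin{lem}\label{lemode}
Suppose that $(\zeta_n)$ has local mean $z\neq0$ and that $(|\zeta_n|)$ has a local mean. Then the sequence \eqref{algoz} converges. If its limit is interior to $\Theta$, it is a zero of $d(t)=\im(z\,\ee(-t))$. If $\re z>0$, the limit is $\arg(z)/(2\pi)$.
\end{lem}

\begin{proof}
For small $\eta>0$, cut the integers into blocks $[n_k,n_{k+1})$ on which the sum of the $a_i$ tends to $\eta$. On a block, $\wh\theta_i$ stays within $C\eta+o(1)$ of $t_k=\wh\theta_{n_k}$, where $C$ does not depend on $\eta$. If the projection is inactive on the block, then
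\begin{equation}\label{block}
t_{k+1}-t_k=\eta\,d(t_k)+O(\eta^2)+o(1).
\end{equation}
If it is active only at $-1/4$, then \eqref{block} holds with $\geq$. If it is active only at $1/4$, it holds with $\leq$.

Suppose that $\liminf\wh\theta_n<\limsup\wh\theta_n$. Since $d$ has finitely many zeros in $\Theta$, it has a constant sign on some non-degenerate compact interval strictly between these two values. For small $\eta$, the sequence $(t_k)$ must cross this interval infinitely often in both directions, with jumps shorter than its length. This contradicts \eqref{block}, so $\wh\theta_n$ has a limit $t$. Letting $k\to\infty$ and then $\eta\to0$, we find that $d(t)=0$ if $t$ is interior, $d(t)\leq0$ if $t=-1/4$, and $d(t)\geq0$ if $t=1/4$. As $d(\mp1/4)=\pm\re z$, the last assertion follows.
\end{proof}

To check the hypotheses of this lemma, let $W_n$ stand for either $Y_n\ee(X_n)$ or $|Y_n|$, and put
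$$
\xi_n=r_n(X_{n+1})W_{n+1},\qquad b(x)=\dE[W_1\mid X_1=x].
$$
If $G_n(X_{n+1})\to\infty$, then $\zeta_n$ and $|\zeta_n|$ are equal to the corresponding $\xi_n$ times $1+o(1)$. It is then enough to find the local means of the two sequences $(\xi_n)$. For any bounded measurable function $b$, set
$$
F_n(s)=\int_\dT b(x)e^{-sG_n(x)}g(x)\,dx,\qquad D_n(b)=\int_0^1F_n(s)\,ds=\int_\dT b\,r_n\,g.
$$
With the above choices of $b$, we have $\dE[\xi_n\mid\cF_n]=D_n(b)$.

\begin{lem}\label{lemvar}
Assume that $1\leq\mu<\lambda$, or that $\mu=1$ and \eqref{window} holds. Then, for $n\geq3$,
\begin{equation}\label{var}
\Var F_n(s)\leq C(\log n)^C\,n^{-1}(1+sn)^{-\mu}.
\end{equation}
If $\lambda>1$ and $0<\rho<\min(1/2,1-1/\lambda)$, then
\begin{equation}\label{L1}
\dE\bigl|D_n(b)-\dE D_n(b)\bigr|=O(n^{-1-\rho}).
\end{equation}
\end{lem}

\begin{proof}
Under \eqref{window}, the monotonicity properties of $\psi$ give $p_i(s,x)\geq(1-|\kappa|/\log i)\,\psi(g_*si)/i$ for large $i$. Hence \eqref{prod} holds with $\mu=1$ and an additional factor $(\log n)^{|\kappa|}$.

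Removing $k_i$ from $G_n$ changes $F_n(s)$ by at most $C\min(1,s/h_i)\int_{A_i}e^{-s(G_n-k_i)}$, and $A_i$ is independent of $G_n-k_i$. By the Efron-Stein inequality \cite[Theorem 3.1]{BLM13}, the variance is at most the sum of the expected squares of these changes. Thus
\begin{equation}\label{ES}
\Var F_n(s)\leq C\sum_{i\leq n}\min(1,s/h_i)^2\,h_i\int_0^{h_i}\Pi(u)\,du,
\end{equation}
where $\Pi(u)$ is the supremum of $\dE[e^{-s(G_n-k_i)(x)-s(G_n-k_i)(y)}]$ over $i\leq n$ and $|x-y|=u$. If $c=\infty$, then \eqref{prod} gives $\Pi(u)\leq C(1+sn)^{-\mu-2}$. The sum is then at most $Cns^2(1+sn)^{-\mu-2}$, which implies \eqref{var}.

If $c<\infty$, then $h_i\asymp1/i$. The expectation in $\Pi(u)$ is a product over $j\neq i$, whose $j$th factor is at most $1-p_j(s,x)$. For $j>C/u$, the arc $A_j$ cannot contain both $x$ and $y$, and this factor equals $1-p_j(s,x)-p_j(s,y)$. Consequently,
$$
\Pi(u)\leq C(\log n)^C\,\frac{(1+s\min(n,1/u))^\mu}{(1+sn)^{2\mu}}
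\leq C(\log n)^C\,\frac{1+s\min(n,1/u)}{(1+sn)^{\mu+1}}.
$$
The last numerator has integral at most $h_i+Cs\log n$ over $[0,h_i]$. Since $\sum_i\min(h_i,s)^2\leq Cs$ and $\sum_{i\leq n}h_i\leq C\log n$, the right-hand side of \eqref{ES} is at most $C(\log n)^Cs(1+sn)^{-\mu-1}$. This implies \eqref{var}.

For \eqref{L1}, choose $\rho<\rho'<1/2$ and $\mu<\lambda$ with $\mu(1-\rho')>1$. The quantity $\dE|F_n(s)-\dE F_n(s)|$ is bounded by the standard deviation, and also by $C(1+sn)^{-\mu}$. The geometric mean of these bounds, with weights $2\rho'$ and $1-2\rho'$, is at most $C(\log n)^Cn^{-\rho'}(1+sn)^{-\mu(1-\rho')}$. It remains to integrate in $s$.
\end{proof}

The third lemma produces large steps. Assume that $c<\infty$, so that $h_i\leq C/i$, and let
$$
U_{m,n}=\dT\setminus\bigcup_{m<i\leq n}A_i,\qquad Q_{m,n}(x)=\exp\Bigl(-g(x)\sum_{m<i\leq n}h_i\Bigr).
$$
As $\sum h_i^2<\infty$, we have $\dP(x\in U_{m,n})\asymp Q_{m,n}(x)$. Moreover, for $|x-y|=u$,
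\begin{equation}\label{pair}
\dP(x\in U_{m,n},\ y\in U_{m',n'})\leq C\,Q_{m,n}(x)\,Q_{m',n'}(y)\exp\Bigl(g(x)\sum_{m\vee m'<i\leq n\wedge n'\wedge(1/u)}h_i\Bigr).
\end{equation}
Indeed, consider an index $i$ common to the two ranges. If $h_i\leq u$, the events $\{x\in A_i\}$ and $\{y\in A_i\}$ are disjoint, so their complements are negatively correlated. If $h_i>u$, we drop the condition $x\notin A_i$. In that case $i\leq C/u$, and $\sum_{1/u<i\leq C/u}h_i\leq C$. Inequality \eqref{pair} remains true if one of the arcs is ignored.

For a non-degenerate closed arc $I$ and $0\leq\rho<1$, let
$$
\cD(I,\rho)=\Bigl\{\limsup_{n\to\infty}\ \ind_{\{X_{n+1}\in I\}}\,\frac{n^\rho\,|Y_{n+1}|}{1+G_n(X_{n+1})}>0\Bigr\}.
$$
Each $k_i$ is bounded, so this is a tail event and its probability is $0$ or $1$. Since $\sigma>0$, we can fix $\eta_0>0$ such that
\begin{equation}\label{eta0}
\dP(|\veps_1+a|>\eta_0)\geq\eta_0\qquad\text{for all }a\in\mathbb{R}.
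\end{equation}

\begin{lem}\label{lemsecond}
Let $c<\infty$, $g_I=\max_Ig$ and $m=m_N=\lfloor N^\rho\rfloor-1$. Suppose that the sequence
$$
\cK_N=\int_0^{1/2}\exp\Bigl(g_I\sum_{m<i\leq N\wedge(1/u)}h_i\Bigr)du
$$
is bounded. Then $\dP(\cD(I,\rho))=1$. If $\rho=0$, we also have $G_n(X_{n+1})=0$ infinitely often with positive probability.
\end{lem}

\begin{proof}
For $N\leq n<2N$, let
$$
E_n=\bigl\{X_{n+1}\in I\cap U_{m,n},\ G_m(X_{n+1})\leq2m\|g\|_\infty,\ |Y_{n+1}|>\eta_0\bigr\},
$$
and let $Z=\sum_{N\leq n<2N}\ind_{E_n}/Q_{m,n}(X_{n+1})$. Given $X_{n+1}$, the three conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. Hence $\dE Z\geq N/C$.

Each diagonal term of $\dE Z^2$ is at most $C\exp(g_I\sum_{m<i\leq N}h_i)\leq CN\cK_N$. For a term with $n<n'$, condition on $X_{n+1}$ and $X_{n'+1}$, ignore the arc $A_{n+1}$, and apply \eqref{pair}. This term is at most $C\cK_N$. Therefore $\dP(Z>0)\geq(\dE Z)^2/\dE Z^2\geq1/C$. With positive probability, $Z>0$ for infinitely many $N$. On $E_n$, we have $G_n(X_{n+1})\leq2m\|g\|_\infty$, and both assertions follow.
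\end{proof}

\noindent\emph{Proof of (a).} Take $a_n=1/n$ and $1<p<\min(2,\lambda)$. By \eqref{moments}, the series $\sum\dE[r_n(X_{n+1})^p]$ and $\sum\dE|\xi_n|^p$ converge. The first shows that $G_n(X_{n+1})\to\infty$ a.s. By Chow's theorem \cite[Theorem 2.17]{HH80}, a series of martingale differences with summable $p$th moments converges a.s. when $1\leq p\leq2$. Hence $\sum(\xi_n-D_n(b))$ converges a.s. So does $\sum|D_n(b)-\dE D_n(b)|$, by \eqref{L1}. Finally, $n\,\dE D_n(b)\to\int b\,\omega(cg)$ by \eqref{moments} and dominated convergence. Thus $(\xi_n)$ has local mean $\int b\,\omega(cg)$. This equals $z_c$ for $W_n=Y_n\ee(X_n)$, and Lemma \ref{lemode} applies.

\smallskip
\noindent\emph{Proof of (b).} Choose $\mu<1$ and an open arc $I_0$ with $c\sup_{I_0}g<\mu$. For $I\subset I_0$ and $\rho=0$, we have $\cK_N\leq C\int_0^{1/2}u^{-\mu}du<\infty$, and Lemma \ref{lemsecond} applies. It remains to prove the following fact, which will be used again.

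\smallskip
\noindent(B) \emph{If $\dP(\cD(I,0))=1$ for all $I$ contained in an open arc $I_0$, the algorithm breaks down.}
\smallskip

\noindent Almost surely, $\cD(I,0)$ holds for all $I\subset I_0$ with rational endpoints, and some $A_i$ meets $I_0$. Suppose that $\wh\theta_n\to t$ with $|t|<1/4$. Choose such an $I$ inside $A_i\cap I_0$, avoiding $t$ and $t+1/2$. For large $n$, $G_n$ is positive on $I$ and $|\sin(2\pi(x-\wh\theta_n))|$ is bounded away from zero there. By $\cD(I,0)$, the increments of $(\wh\theta_n)$ do not tend to zero, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thmrate}}
Put $\varrho=\min(1/2,1-1/\lambda)$ and $\Delta_n=\wh\theta_n-\theta_c$. By Section 3.2, $\Delta_n\to0$ and $\zeta_n\to0$ a.s., so the projection is eventually inactive.

\smallskip
\noindent\emph{Upper bound.} Since $\sum_ih_i\min(h_i,s)\leq C\sqrt s$, we deduce from \eqref{pi} and \eqref{sumint} that
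$$
\dE\bigl[e^{-sG_n(x)}\bigr]=e^{-cg(x)\Psi(sn/c)}\bigl(1+O(s^\varrho)\bigr).
$$
We insert this in \eqref{meanr}. As $\varrho<\lambda-1$, it gives $\dE D_n(b)=z_c/n+O(n^{-1-\varrho})$ for $W_n=Y_n\ee(X_n)$.

Fix $0<\rho<\varrho$, and $p<\min(2,\lambda)$ with $p(1-\rho)>1$. By \eqref{moments}, $\sum n^{\rho p}\,\dE[r_n(X_{n+1})^p]<\infty$. Hence, a.s. for large $n$, $G_n(X_{n+1})\geq n^\rho$ and therefore $|\zeta_n-\xi_n|\leq C|\xi_n|/n$. Write
$$
\zeta_n-\frac{z_c}n=(\zeta_n-\xi_n)+\bigl(\xi_n-D_n(b)\bigr)+\Bigl(D_n(b)-\frac{z_c}n\Bigr)
$$
and multiply by $n^\rho\ee(-\wh\theta_n)$. The three resulting series converge a.s. The first does because $\dE|\xi_n|\leq C/n$, the second by Chow's theorem, and the third by \eqref{L1} with an exponent between $\rho$ and $\varrho$. Since $\im(z_c\ee(-\wh\theta_n))=-|z_c|\sin(2\pi\Delta_n)$, the sequence $V_n=(n-1)^\rho\Delta_n$ satisfies, for large $n$,
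$$
V_{n+1}=(1-\beta_n/n)V_n+e_n,
$$
where $\beta_n\to2\pi|z_c|-\rho>0$ and $\sum e_n$ converges. With $R_n=\sum_{i\geq n}e_i\to0$, this becomes
$$
V_{n+1}+R_{n+1}=(1-\beta_n/n)(V_n+R_n)+(\beta_n/n)R_n.
$$
It follows that $V_n\to0$, that is, $\Delta_n=o(n^{-\rho})$ a.s.

\smallskip
\noindent\emph{First lower bound.} Let $1-1/\lambda<\rho<1$ and $\mu=1/(1-\rho)>\lambda$. Choose a closed arc $I$ with $cg_I<\mu$ which avoids $\theta_c$ and $\theta_c+1/2$. Then
$$
\cK_N\leq C+CN^{-\rho\mu}\int_0^{1/2}\min(N,1/u)^\mu du\leq C+CN^{\mu-1-\rho\mu}\leq C.
$$
By Lemma \ref{lemsecond}, $\limsup n^\rho|\wh\theta_{n+1}-\wh\theta_n|>0$ a.s. Thus $\limsup n^\rho|\Delta_n|>0$ a.s.

\smallskip
\noindent\emph{Second lower bound.} Let $1/2<\rho<1$, and let $\Omega_\rho$ be the event $\{\Delta_n=o(n^{-\rho})\}$. We sum \eqref{algoz} over $N\leq n<2N$. The sum of the $|\zeta_n|$ over this range is a.s. bounded, so a.s. on $\Omega_\rho$,
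$$
S_N=\sum_{N\leq n<2N}\im\bigl(\zeta_n\ee(-\theta_c)\bigr)=o(N^{-\rho}).
$$
Given the observation times, $S_N$ is a constant plus $\sum w_n\veps_{n+1}$, where
$$
w_n=\frac n{n+1}\,\frac{\sin(2\pi(X_{n+1}-\theta_c))}{G_n(X_{n+1})}\,\ind_{\{G_n(X_{n+1})>0\}}.
$$
Let $\eta>0$. Since $\dE G_n(X_{n+1})\leq CN$ and $\dP(G_n(X_{n+1})=0)\to0$, we have $\dP(|w_n|<\eta/N)\leq C\sqrt\eta+o(1)$. Outside an event of probability $C\sqrt\eta+o(1)$, at least $N/2$ of the $|w_n|$ are therefore at least $\eta/N$.

We now use the Kolmogorov-Rogozin inequality \cite[Chapter 2]{Pe95}. It states that if $k$ independent variables each give mass at most $1-\eta_0$ to every interval of length $l$, then their sum gives mass at most $C(k\eta_0)^{-1/2}$ to every such interval. By \eqref{eta0}, it applies with $l=\eta\eta_0/N$, and
$$
\dP(|S_N|\leq N^{-\rho})\leq C\sqrt\eta+o(1)+C\eta^{-1}N^{1/2-\rho}.
$$
Letting $N\to\infty$ and then $\eta\to0$ gives $\dP(\Omega_\rho)=0$. The three bounds prove the theorem. \qed

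\subsection{Proof of Lemma \ref{lemcover}}
From now on, we assume \eqref{window} and write
$$
H(y)=\exp\Bigl(g_*\sum_{i\leq y}h_i\Bigr),\qquad\text{so that}\qquad H(y)\asymp y(\log y)^\kappa\quad\text{for }y\geq2.
$$
We may suppose that $n\geq y^2$, since otherwise \eqref{cover} is trivial. For $y<i\leq n$, the set $\{k_i>y\}$ is a possibly empty arc centred at $X_i$, of length $\ell_i=h_i|\{K>yh_i\}|$. By $(\cH_3)$,
\begin{equation}\label{shrink}
\sum_{y<i\leq n}(h_i-\ell_i)\leq\int_{-1/2}^{1/2}\sum_{y<i\leq Cy/K(u)}\frac Ci\;du\leq C\int_{-1/2}^{1/2}\bigl(1+|\log K(u)|\bigr)du\leq C.
\end{equation}
As $g\geq g_*$, we can generate $X_i$ by drawing it from the uniform law with probability $g_*$, and from another law otherwise. In the first case, let $B_i$ be the closed arc of length $\ell_i$ centred at $X_i$. In the second case, let $B_i$ be empty. The open set $V=\dT\setminus\bigcup_{y<i\leq n}B_i$ has a rotation invariant law. Almost surely no two arcs share an endpoint, so $\inf G_n<y$ implies $V\neq\emptyset$.

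We now follow Shepp's argument \cite{Sh72}. Let $\Lambda$ be a finite subset of $[0,1/4]$ and let $\tau$ be the first point of $\Lambda\cap V$, if there is one. For $x\in\Lambda$ and $0<u\leq1/4$, we claim that
$$
\dP(\tau=x\mid x\in V,\ x+u\in V)\geq\dP(\tau=x\mid x\in V).
$$
Indeed, given $x\in V$, the arcs are independent, and those which contain $x+u$ do not meet $[0,x)$. Replace each of them by an independent copy conditioned to avoid both $x$ and $x+u$. This produces the conditional law given $x\in V$ and $x+u\in V$, and it preserves the event $\{\tau=x\}$. The claim can be rewritten as
$$
\dP(\tau=x,\ x+u\in V)\geq\dP(\tau=x)\,\frac{\dP(0\in V,\ u\in V)}{\dP(0\in V)}.
$$
We sum over $x$ and integrate over $u$. The left-hand side becomes at most $\dE|V|=\dP(0\in V)$. Letting $\Lambda$ increase to a dense set and using rotation invariance, we obtain
\begin{equation}\label{sheppineq}
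\dP(V\neq\emptyset)\int_0^{1/4}\frac{\dP(0\in V,\ u\in V)}{\dP(0\in V)^2}\,du\leq4.
\end{equation}
Since $g_*\ell_i\leq1/4$ and $\sum\ell_i^2\leq C$, the integrand equals
$$
\prod_{y<i\leq n}\frac{1-2g_*\ell_i+g_*(\ell_i-u)_+}{(1-g_*\ell_i)^2}\geq\frac1C\exp\Bigl(g_*\sum_{y<i\leq n}(\ell_i-u)_+\Bigr).
$$
For $1/n\leq u\leq1/y$, we keep only the terms with $i\leq1/u$. By \eqref{shrink}, the integrand is at least $H(1/u)/(CH(y))$. As $n\geq y^2$, the integral in \eqref{sheppineq} is at least $(\log n)^{1+\kappa}/(CH(y))$. This proves \eqref{cover}. For the last assertion, apply \eqref{cover} with $n=\lceil\exp(2^k)\rceil$ and $y=2^{(k+1)(1+\kappa)/2}$, and use the Borel-Cantelli lemma and the monotonicity of $G_n$. \qed

\subsection{Proof of Theorem \ref{thmcrit}}
If $\kappa<-1$, then for every arc $I$ and $\rho=0$ we have $\cK_N\leq\int_0^{1/2}H(1/u)\,du<\infty$. The algorithm breaks down by Lemma \ref{lemsecond} and (B). Assume from now on that $\kappa>-1$, and set
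$$
q_j=\dP(|\veps_1|>2^j),\qquad t_j=q_j^{-1/2}\geq2^j/\sigma,\qquad \nu_j=H(2^j)\,t_j^{-1-\kappa}.
$$
Condition \eqref{test} is equivalent to $\sum\nu_j<\infty$. Steps 1 to 3 show that it is sufficient. They are written for a general $g$, in view of Section 3.6. Step 4 shows that it is necessary.

Let $\Phi_n(s)=\exp(-g_*\sum_{i\leq n}h_i\psi(s/h_i))$. We have $\sum_{i\leq1/s}h_i\psi(s/h_i)\leq1$, and \eqref{logint} gives $\sum_{i>1/s}h_i(1-\psi(s/h_i))\leq C$. Together with \eqref{pi}, this yields
\begin{equation}\label{Phi}
\dE\bigl[e^{-sG_n(x)}\bigr]\asymp\Phi_n(s)^{g(x)/g_*},\qquad\Phi_n(s)\asymp\frac{H(n\wedge(1/s))}{H(n)}.
\end{equation}
We take $a_n=\dE D_n(1)$. By \eqref{Phi}, $a_n\leq C(\log n)/n$, and $a_n\asymp(\log n)/n$ if $g\equiv1$. In Steps 2 and 3 we use only this upper bound and the fact that, for some $\delta>0$ and large $n$,
\begin{equation}\label{clock}
a_n\min\bigl(n,H(n)\bigr)\geq(\log n)^\delta.
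\end{equation}

\smallskip
\noindent\emph{Step 1: $\xi_n\to0$ a.s.} Fix $R\geq4$. Let $\Omega_j$ be the event that, for some $n$, $|\veps_{n+1}|>2^j$ and $G_n(X_{n+1})<R2^j$. It is null if $q_j=0$. Otherwise, let $N_j=\lceil e^{t_j}\rceil$. By \eqref{Phi},
$$
\dP(G_n(x)<y)\leq e\,\dE\bigl[e^{-G_n(x)/y}\bigr]\leq CH(y)/H(n)\qquad\text{for }y\geq1.
$$
We use this bound for $n\leq N_j$, and Lemma \ref{lemcover} for all later times at once. For large $j$, we get
$$
\dP(\Omega_j)\leq Cq_jH(2^j)\sum_{n\leq N_j}\frac1{H(n)}+\dP\bigl(\inf G_{N_j}<R2^j\bigr)\leq CH(2^j)\,t_j^{-1-\min(\kappa,1/2)}.
$$
This is summable, by assumption if $\kappa\leq1/2$, and because $t_j\geq2^j/\sigma$ otherwise. Almost surely, only finitely many $\Omega_j$ occur. As $\inf G_n\to\infty$, it follows that $|\veps_{n+1}|\leq(2/R)\,G_n(X_{n+1})$ for large $n$. Since $R$ is arbitrary and $f$ is bounded, $\xi_n\to0$.

\smallskip
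\noindent\emph{Step 2: $D_n(b)-\dE D_n(b)=o(a_n)$ a.s.} By linearity, we may assume that $0\leq b\leq1$. We split the integral $D_n(b)=\int_0^1F_n(s)\,ds$ at $s_n=(\log n)^{-L}$, where $L$ is a large constant. By \eqref{pi},
$$
M_n=\int_0^1\int_\dT\frac{e^{-sG_n(x)}}{\Phi_n(s)}\,dx\,\frac{ds}{s\log^2(e/s)}
$$
is a non-negative supermartingale with $M_0=1$, so it is a.s. bounded. By \eqref{Phi},
$$
\int_{s_n}^1F_n(s)\,ds\leq\frac{C(\log\log n)^C}{H(n)}\,M_n.
$$
In view of \eqref{clock}, this part is $o(a_n)$, both a.s. and in expectation. By \eqref{var} with $\mu=1$, the standard deviation of the other part is at most $C(\log n)^C\sqrt{s_n}/n$, where $C$ does not depend on $L$. For $L$ large, this is $O(a_n/\log n)$. Chebyshev's inequality and the Borel-Cantelli lemma prove the claim along $n_k=\lfloor(1+\eta)^k\rfloor$, for any $\eta>0$.

Now $D_n(b)$ is non-increasing in $n$, while $\dE D_{n+1}(b)\geq(1-C/n)\,\dE D_n(b)$. Comparing $n$ with its neighbours $n_k$ and $n_{k+1}$ gives $\limsup|D_n(b)-\dE D_n(b)|/a_n\leq C\eta$ a.s. We then let $\eta\to0$.

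\smallskip
\noindent\emph{Step 3: $(\xi_n-D_n(b))$ has local mean zero a.s.} We may treat real and imaginary parts separately. Let $J_k=\{n:k\leq a_1+\cdots+a_n<k+1\}$. It is enough to show that the largest partial sum over $J_k$, in absolute value, tends to zero. For $n\in J_k$, we have $k\leq C(\log n)^2$. By Lemma \ref{lemcover} and Step 2, a.s. for large $k$,
$$
v_k:=\sum_{n\in J_k}\dE[\xi_n^2\mid\cF_n]\leq C\sum_{n\in J_k}\frac{D_n(1)}{\inf G_n}\leq k^{-(1+\kappa)/5}.
$$
Freedman's inequality \cite{Fr75} implies the following. A martingale started at $0$, with increments bounded by $l$, reaches the level $a$ while its predictable variation is at most $v$ with probability at most $(ev/(al))^{a/l}$. Given $a>0$, choose $l>0$ with $a(1+\kappa)>5l$. We apply the inequality on $J_k$, with $v=k^{-(1+\kappa)/5}$, to the conditionally centred variables $\pm\xi_n\ind_{\{|\xi_n|\leq l/2\}}$. The resulting bounds are summable in $k$. Hence, a.s. for large $k$, the partial sums of these variables over $J_k$ are at most $a$. By Step 1, the truncation eventually does not change $\xi_n$. It changes the sums of conditional expectations by at most $2v_k/l\to0$. Since $a$ is arbitrary, the claim follows.

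When $g\equiv1$, $\dE[r_n(x)]$ does not depend on $x$, so that $\dE D_n(b)=a_n\int b$. By Steps 2 and 3, $(\xi_n)$ has local mean $\int b$. Lemma \ref{lemode} applies with $z=f_1\ee(\theta)$, and $\wh\theta_n\to\theta$ a.s.

\smallskip
\noindent\emph{Step 4: necessity.} Let $g\equiv1$ and $\sum\nu_j=\infty$. Then all $q_j$ are positive, and $\kappa\leq0$ because $t_j\geq2^j/\sigma$. Fix an arc $I$. For large $j$ and $e^{t_j}<n\leq e^{2t_j}$, let
$$
E_{j,n}=\bigl\{X_{n+1}\in I\cap U_{2^j,n},\ G_{2^j}(X_{n+1})\leq2^{j+1},\ |\veps_{n+1}|>2^j\bigr\},\qquad Z_j=\sum_n\ind_{E_{j,n}}.
$$
As in Lemma \ref{lemsecond}, $\dP(E_{j,n})\asymp q_jH(2^j)/H(n)$. Therefore $\dE Z_j\asymp q_jH(2^j)t_j^{1-\kappa}=\nu_j$.

Let $j\leq j'$. For equal times,
$$
\dP(E_{j,n}\cap E_{j',n})\leq Cq_{j'}\frac{H(2^j)}{H(n)}\leq C\,\frac{H(2^j)}{H(2^{j'})}\,\dP(E_{j',n}).
$$
For $n\neq n'$, we condition on $X_{n+1}$ and $X_{n'+1}$, ignore the arc centred at the earlier of these points, and apply \eqref{pair}. As $\log n\leq2t_j$, this gives
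$$
\frac{\dP(E_{j,n}\cap E_{j',n'})}{\dP(E_{j,n})\,\dP(E_{j',n'})}
\leq C+\frac C{H(2^{j'})}\int_0^{1/2}H\bigl(n\wedge(1/u)\bigr)du
\leq C+\frac{C\,t_j^{1+\kappa}}{H(2^{j'})}.
$$
We sum over $n$ and $n'$, and use $\nu_jt_j^{1+\kappa}=H(2^j)$. We obtain
$$
\dE[Z_jZ_{j'}]\leq C\nu_j\nu_{j'}+C\,\frac{H(2^j)}{H(2^{j'})}\,\nu_{j'}.
$$
Since $\sum_{j\leq j'}H(2^j)\leq CH(2^{j'})$, every sum $Z=\sum_{j_0\leq j\leq j_1}Z_j$ satisfies $\dE Z^2\leq C(\dE Z)^2+C\,\dE Z$. For each $j_0$, we can choose $j_1$ with $\dE Z\geq1$, and then $\dP(Z>0)\geq1/C$. With positive probability, infinitely many $Z_j$ are thus non-zero. On $E_{j,n}$, we have $|Y_{n+1}|\geq2^j-\|f\|_\infty$ and $G_n(X_{n+1})\leq2^{j+1}$. The tail event $\cD(I,0)$ therefore has probability one, and the algorithm breaks down by (B). \qed

\subsection{Proof of Theorem \ref{thmanti}}
For $\kappa=0$, formula \eqref{Phi} gives
$$
\dE[r_n(x)]\asymp\int_0^1(1+sn)^{-g(x)/g_*}ds.
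$$
If $|x-x_0|\leq(\log n)^{-1/2}$, then $g(x)/g_*\leq1+C/\log n$ by $(\cH_1)$, and $\dE[r_n(x)]\geq(\log n)/(Cn)$. Hence $a_n\geq\sqrt{\log n}/(Cn)$, which implies \eqref{clock}. Outside any fixed neighbourhood of $x_0$, we have $\dE[r_n(x)]=O(1/n)=o(a_n)$ uniformly. The probability measures $a_n^{-1}\dE[r_n(x)]g(x)\,dx$ therefore converge to the Dirac mass at $x_0$.

The two functions $b(x)=f(x-\theta)\ee(x)$ and $b(x)=\dE|f(x-\theta)+\veps_1|$ are bounded and continuous at $x_0$, so $\dE D_n(b)/a_n\to b(x_0)$. By Steps 1 to 3 of Section 3.5, $(\xi_n)$ has local mean $b(x_0)$ a.s. Lemma \ref{lemode} applies with $z=f(x_0-\theta)\ee(x_0)$. The real part of $z$ is positive and $\arg(z)/(2\pi)=x_0$, which completes the proof. \qed

\end{document}
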